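# A Short Proof of the Optimality Ratio for Age-of-Information Minimization with Weight Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Liang, Dong, Boudreau, and Afana introduced the AIMWeL scheduling policy for semi-asynchronous online distributed optimization and bounded its optimality ratio through a double relaxation. We give a short, self-contained proof of that bound with the same constant. The policy is compared with a single vector, chosen so that the virtual queues drop out of the drift inequality. The optimal cost is bounded below by counting how often each age can occur. No queue stability theorem, renewal theory, or auxiliary policy is needed. We state explicitly two conditions on random weights that the original proof uses implicitly, and we show that the theorem is false if either is removed.**

***Index Terms*—Age of information, device scheduling, Lyapunov drift, optimality ratio.**

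## I. Introduction

In semi-asynchronous distributed optimization, devices finish their computations at different times, and a server collects a limited number of updates in each slot. Wang *et al.* [1] model the server's task as minimizing the age of information (AoI) while collecting a prescribed average weight from every device. Their policy is called Age-of-Information Minimization with Weight Limits (AIMWeL). Their main result [1, Theorem 3] bounds the ratio of its cost to the optimal cost, even though the readiness of a device depends on earlier scheduling decisions.

The proof in [1] uses five lemmas, three auxiliary optimization problems over policies, and a queue stability theorem. Its difficulty is that the scheduling frequencies which give the lower bound may be too small to meet the weight limits when devices are not always ready. Inserting them into the drift inequality leaves a queue term of the wrong sign, which then needs its own estimate. This suggests a question: *Can the comparison be chosen so that this term never arises?*

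We show that it can. Our contributions are the following.

- We move the lower-bound frequencies toward a Slater point until the weight limits hold. One application of the drift inequality then gives the upper bound. The Slater factor in [1, Theorem 3] is exactly the reciprocal of the mixing coefficient.
- We obtain the lower bound directly in the original system, by a counting argument.
- We identify the hypotheses on random weights that the theorem needs. Assumptions 2 and 3 below are inequalities used in the proof in [1], although not listed in its theorem. The appendices give a counterexample to the theorem when either is omitted. They are not part of the proof.

Section II reviews earlier work and Section III gives the model. The whole proof is in Section IV, and Section V concludes.

## II. Related Work

### A. Age-Based Scheduling

The policy, the theorem, and the Lyapunov function below are from [1], which contains the only earlier proof known to us. Its closest predecessor is the analysis of AoI under throughput constraints by Kadota, Sinha, and Modiano [2]. Li, Li, and Eryilmaz [3] had already combined queue lengths with the time since last service in a max-weight rule. Wu and Li [4] bound average age through a Lyapunov function that is likewise linear in age and quadratic in virtual queues.

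The lower bound on average age by half the reciprocal of the service frequency is known [1], [2], [5]. Those works derive it from moments of the inter-delivery times. We only shorten its derivation.

### B. Lyapunov Optimization and Slater Points

Our drift calculation is the standard one [6], and is a sample-path form of the calculation in [1]. Mixing an optimizer with a Slater point is also a standard device in convex optimization. It underlies estimates for tightened constraints such as the one in [7]. Here we use it to remove queue stability from the proof of the optimality ratio.

## III. System Model

### A. Scheduling Problem

There are $N$ devices, indexed by $n$, and at most $K\le N$ can be scheduled per slot. In slot $t$, device $n$ has a communication indicator $d_t^n\in\{0,1\}$, equal to $1$ if it is ready, and a scheduling indicator $u_t^n\in\{0,1\}$, with $\sum_n u_t^n\le K$. It also has a weight $w_t^n\in(0,w^{\max}]$ of mean $\bar w^n$, where $\sum_n w_t^n=1$ and $w^{\max}\le1$. Its age satisfies

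$$\tau_1^n=1,\qquad \tau_{t+1}^n=\tau_t^n+1-\tau_t^nd_t^nu_t^n. \tag{1}$$

Fix limits $q^n>0$ and factors $\alpha^n>0$ with $\sum_n\alpha^n=1$. The cost of a policy $\pi$ is

$$\mathrm{OPT}_\pi\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_n\alpha^n\mathbb E\{\tau_t^n\}.$$

The policy is *feasible* if

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{w_t^nd_t^nu_t^n\}\ge q^n,\quad\forall n. \tag{2}$$

Let $\mathrm{OPT}^\star$ be the infimum of the cost over feasible policies in the benchmark class $\Pi$. These are the definitions of [1], except that we do not require the limits to exist. For a vector, the superscripts $\min$ and $\max$ denote its smallest and largest entries.

### B. AIMWeL Scheduling Policy

Fix $U>0$ and write $[x]_+=\max\{x,0\}$. AIMWeL keeps virtual queues

$$Q_1^n=0,\qquad Q_{t+1}^n=Q_t^n+q^n-w_t^nd_t^nu_t^n. \tag{3}$$

In each slot it schedules $K$ devices with the largest values of

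$$W_t^n\triangleq d_t^n\big(U\alpha^n\tau_t^n+w_t^n[Q_t^n]_+\big),$$

breaking ties arbitrarily. Let $S_t$ be the collection of all ages and queues at time $t$. The square of every increment in (3) is at most

$$C\triangleq\max\{(q^{\max})^2,(w^{\max}-q^{\min})^2\}.$$

### C. Assumptions

Let $p^n\in(0,1]$ be the lower bound on the probability that device $n$ completes its computation in a slot, written $p^n_{\rm LB}$ in [1]. Define

$$\mathcal V\triangleq\Big\{v\in[0,1]^N:\sum_nv^n\le K\Big\}.$$

**Assumption 1.** There are $\tilde v\in\mathcal V$ and $\sigma>0$ such that $\bar w^np^n\tilde v^n-q^n\ge\sigma$ for all $n$.

**Assumption 2.** Under AIMWeL, $\mathbb E\{d_t^n|S_t\}\ge p^n$ and $\mathbb E\{w_t^nd_t^n|S_t\}\ge\bar w^np^n$ for all $n,t$.

**Assumption 3.** Under every $\pi\in\Pi$, $\mathbb E\{w_t^nd_t^nu_t^n\}\le\bar w^n\mathbb E\{u_t^n\}$ for all $n,t$.

Assumption 1 is the Slater condition [1, (23)]. Assumption 2 is step (b) of [1, (37)]. Assumption 3 is the step that takes [1, (21b)] to [1, (44b)].

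In the model of [1], a device is ready with conditional probability either $1$ or $p_t^n\ge p^n$, which gives the first half of Assumption 2. With constant weights, Assumptions 2 and 3 are therefore automatic, for every benchmark policy. With random weights, they hold, for example, if the current weights are independent of the past and of current readiness, and the benchmark decides without seeing them. Readiness may be policy-dependent, time-varying, and correlated across devices.

Finally, define

$$c\triangleq\arg\min\Big\{\sum_n\frac{\alpha^n}{v^n}\;:\;v\in\mathcal V,\ \ \bar w^nv^n\ge q^n\ \ \forall n\Big\}. \tag{4}$$

The constraint set is compact and convex and contains $\tilde v$. The objective is continuous and strictly convex on it, so $c$ exists and is unique. This is the vector $c_{\rm LB}$ of [1]. Indeed, problem [1, (46)] depends on a policy only through its scheduling frequencies. It imposes the capacity limit in expectation, so independent coin flips realize every vector in $\mathcal V$.

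## IV. Performance of AIMWeL

### A. Drift Inequality

Put

$$L_t\triangleq U\sum_n\alpha^n\tau_t^n+\frac12\sum_n[Q_t^n]_+^2,\qquad B\triangleq U+\frac{CN}2.$$

**Lemma 1.** Under AIMWeL and Assumption 2, for every $v\in\mathcal V$ and $T\ge1$,

$$\mathbb E\{L_{T+1}\}+\sum_{t=1}^T\sum_n\mathbb E\Big\{Up^nv^n\alpha^n\tau_t^n+(\bar w^np^nv^n-q^n)[Q_t^n]_+\Big\}\le U+BT. \tag{5}$$

*Proof:* On every sample path,

$$\begin{aligned}
L_{t+1}-L_t&\overset{(a)}{\le} B+\sum_nq^n[Q_t^n]_+-\sum_nW_t^nu_t^n\\
&\overset{(b)}{\le} B+\sum_nq^n[Q_t^n]_+-\sum_nW_t^nv^n.
\end{aligned}$$

Step (a) uses (1), (3), and $[Q+z]_+^2\le([Q]_++z)^2$. Step (b) holds because the $W_t^n$ are nonnegative, so the sum of the $K$ largest is the maximum of $\sum_nW_t^nv^n$ over $\mathcal V$. By Assumption 2,

$$\mathbb E\{W_t^n|S_t\}\ge p^n\big(U\alpha^n\tau_t^n+\bar w^n[Q_t^n]_+\big).$$

Take expectations, sum over $t$, and use $L_1=U$. ∎

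### B. Lower Bound via Counting

**Lemma 2.** Under Assumptions 1 and 3, $\mathrm{OPT}^\star\ge 1/(2c^{\max})$.

*Proof:* Fix any policy, and let $M_T^n\triangleq1+\sum_{t=1}^Tu_t^n$. The sequence $\tau_1^n,\dots,\tau_T^n$ consists of at most $M_T^n$ runs of the form $1,2,3,\dots$, so each positive integer occurs at most $M_T^n$ times. Its $j$-th smallest term is therefore at least $j/M_T^n$, and its sum is at least $T^2/(2M_T^n)$. By Jensen's inequality,

$$\frac1T\sum_{t=1}^T\mathbb E\{\tau_t^n\}\ge\frac1{2r_T^n},\qquad r_T^n\triangleq\frac{\mathbb E\{M_T^n\}}T. \tag{6}$$

Let $r$ be a limit point of the bounded sequence of vectors $r_T$. Then $r\in\mathcal V$. If the policy $\pi$ is feasible and lies in $\Pi$, then (2) and Assumption 3 give $\bar w^nr^n\ge q^n$ for all $n$. Thus $r$ is admissible in (4), and

$$\mathrm{OPT}_\pi\ge\sum_n\frac{\alpha^n}{2r^n}\ge\sum_n\frac{\alpha^n}{2c^n}\ge\frac1{2c^{\max}}.\qquad∎$$

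### C. Bound on Optimality Ratio via One Comparison

We can now prove [1, Theorem 3].

**Theorem 1.** Under Assumptions 1–3,

$$\frac{\mathrm{OPT}_{\rm AIMWeL}}{\mathrm{OPT}^\star}\le\frac{c^{\max}}{p^{\min}c^{\min}}\Big[2+\frac{CN}U\Big]\Big[\frac{(1-p^{\min})q^{\max}}\sigma+1\Big]. \tag{7}$$

*Proof:* Set

$$g\triangleq(1-p^{\min})q^{\max},\qquad\theta\triangleq\frac\sigma{\sigma+g},\qquad v\triangleq\theta c+(1-\theta)\tilde v\in\mathcal V.$$

Since $\bar w^nc^n\ge q^n$, we have $\bar w^np^nc^n-q^n\ge-g$. Hence

$$\bar w^np^nv^n-q^n\ge-\theta g+(1-\theta)\sigma=0. \tag{8}$$

The queue terms in (5) are thus nonnegative and can be discarded, as can $\mathbb E\{L_{T+1}\}$. Dividing by $UT$, letting $T\to\infty$, and using $v^n\ge\theta c^n$, we obtain

$$\mathrm{OPT}_{\rm AIMWeL}\le\frac{B/U}{\min_np^nv^n}\le\frac{B/U}{\theta\,p^{\min}c^{\min}}. \tag{9}$$

Lemma 2 now gives (7), because $2B/U=2+CN/U$ and $1/\theta=g/\sigma+1$. ∎

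**Remark 1.** (*Sharper Constant*) When $p^{\min}<1$, the second inequality in (9) is strict, so the first gives a strictly smaller ratio than (7). Moreover, (8) yields $p^nv^n\ge q^n/\bar w^n$. The ratio is therefore also at most

$$c^{\max}\Big[2+\frac{CN}U\Big]\max_n\frac{\bar w^n}{q^n},$$

which does not involve $\sigma$.

**Remark 2.** (*Comparison with the Original Proof*) The argument of [1] applies the drift inequality twice: at $\tilde v$ to prove queue stability, and at $c$, where stability controls the remainder. Inequality (8) replaces both the stability theorem and the remainder estimate. The count in Lemma 2 replaces the inter-delivery moment calculation and the minimization over the last, incomplete interval. Since $v$ is only a vector in a sample-path inequality, no randomized policy is constructed or evaluated. Lemmas 2, 4, and 5 of [1] have no counterpart here.

### D. Bound on Weight Constraints

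The feasibility of AIMWeL [1, Theorem 2] was not used above, but it also follows from Lemma 1.

**Corollary 1.** Under Assumptions 1 and 2, AIMWeL satisfies (2), and

$$\sum_{t=1}^T\sum_n\mathbb E\{[Q_t^n]_+\}\le\frac{U+BT}\sigma,\quad\forall T. \tag{10}$$

*Proof:* With $v=\tilde v$, every term on the left of (5) is nonnegative. This gives (10), and also $\mathbb E\{[Q_{T+1}^n]_+^2\}\le2(U+BT)$. By (3) and the Cauchy–Schwarz inequality,

$$\frac1T\sum_{t=1}^T\mathbb E\{w_t^nd_t^nu_t^n\}=q^n-\frac{\mathbb E\{Q_{T+1}^n\}}T\ge q^n-\frac{\sqrt{2(U+BT)}}T.$$

Let $T\to\infty$. ∎

## V. Conclusions

The optimality ratio of AIMWeL follows from one drift inequality and one counting bound. The comparison vector lies on the segment between the lower-bound optimizer and a Slater point, at a position where the queue terms can be discarded. This choice recovers the constant of [1] and explains its dependence on the Slater margin.

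## Appendix A: Assumption 2 Cannot Be Omitted

The model description in [1] asks only that the weights have constant means. This alone does not imply (7).

Take $N=2$, $K=1$, $d_t^n\equiv1$, $p^n=1$, $\alpha^n=1/2$, $U=0.02$, and $q=(0.4,0.01)$. A single fair coin fixes the weight vector for all time as $(1/4,3/4)$ or $(3/4,1/4)$. Then $\bar w^n=1/2$, and Assumption 1 holds with $\tilde v=(0.9,0.1)$ and $\sigma=0.04$. The policy that independently samples a device from $\tilde v$ in each slot is feasible, satisfies Assumption 3, and has $\mathbb E\{\tau_t^n\}\le1/\tilde v^n$. Hence $\mathrm{OPT}^\star<\infty$.

Run AIMWeL on the event that the weights are $(1/4,3/4)$. Then $Q_t^1\ge0.15(t-1)$, $Q_t^2\le0.01(t-1)$, and $\tau_t^2\le t$. For $t\ge2$, it follows that

$$W_t^1\ge0.01+0.0375(t-1)>0.01+0.0175(t-1)\ge W_t^2.$$

On this event, which has probability $1/2$, device 2 is never scheduled after the first slot. Thus $\mathrm{OPT}_{\rm AIMWeL}=\infty$.

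## Appendix B: Assumption 3 Cannot Be Omitted

Even with i.i.d. weights, (7) can fail if the benchmark exploits the current weights.

Take $N=U=1000$, $K=1$, $d_t^n\equiv1$, $p^n=1$, and $q^n=(N-1)/N^3$. Let $\alpha^n=N^{-2}$ for $n\ge2$, so that $\alpha^1\ge1/2$. Let $I_t$ be i.i.d. uniform on the devices, and put $\varepsilon=N^{-6}$. In slot $t$, device $I_t$ has weight $1-(N-1)\varepsilon\ge1/2$, and every other device has weight $\varepsilon$. Then $\bar w^n=1/N$, and Assumptions 1 and 2 hold with $\tilde v^n=1/N$ and $\sigma=N^{-3}$.

*Step 1: The claimed ratio.* The constraints in (4) force $(N-1)/N^2\le c^n\le(2N-1)/N^2$. Thus $c^{\max}/c^{\min}\le3$. Since $C\le1$, the right side of (7) is at most $9$.

*Step 2: A benchmark policy.* Schedule device 1 in odd slots and device $I_t$ in even slots. Every device delivers average weight at least $1/(4N)\ge q^n$, so this policy is feasible. We have $\tau_t^1\le2$. Each other device is served in each even slot independently with probability $1/N$, so $\mathbb E\{\tau_t^n\}\le2N$. The cost is at most $4$.

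*Step 3: The cost of AIMWeL.* Since $W_t^1\ge U/2$, a device $n\ge2$ can be scheduled only if $\tau_t^n\ge N^2/4$ or $w_t^n[Q_t^n]_+\ge U/4$. Each of its services up to time $T$ is therefore of one of three kinds.

- $\tau_t^n\ge N^2/4$. There are at most $4T/N^2$ such services, because the ages at service times sum to at most $T$.
- $I_t=n$ and $Q_t^n>0$. If there are $k\ge1$ such services, then at the last one $0<Q_t^n\le q^nT-(k-1)/2$. Hence $k\le2T/N^2+1$.
- $I_t\ne n$ and $Q_t^n\ge U/(4\varepsilon)$. By Markov's inequality and (10), the expected number is at most $4\varepsilon(U+BT)/(U\sigma)\le10T/N^3\le T/N^2$.

Thus $\mathbb E\{M_T^n\}\le7T/N^2+2$ for $n\ge2$. Inequality (6), which holds for every policy, gives $\mathrm{OPT}_{\rm AIMWeL}\ge(N-1)/14$. The ratio to the benchmark cost is at least $999/56>9$.
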